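\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Gp}{\widehat G_{\rm pes}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bfseries Pessimistic Group Size Selection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best group size for group relative policy optimization (GRPO) depends on a variance ratio whose denominator is typically small. Gong, Ye, Chernozhukov, Zhang and Shi proposed a pessimistic estimator of this group size and determined its excess gradient mean squared error in three sample-size regimes. We give a short, self-contained proof of their theorem, including all leading constants. The risk is written exactly in terms of the denominator implied by the selected group size, and one inequality controls this quantity in every regime, even at the boundary of the search interval. The sampling analysis reduces to two averages of independent variables. Beyond elementary moment calculations, the proof uses only Hoeffding's inequality and Lyapunov's central limit theorem. It also applies without polynomial scaling assumptions and under a smaller cap on the group size.
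\end{abstract}

\section{Introduction}\label{sec:intro}
Reinforcement learning is now a standard way of teaching large language models (LLMs) to reason, and group relative policy optimization \citep[GRPO,][]{shao2024} is among its most widely used algorithms. GRPO estimates a policy gradient by comparing several completions of the same prompt. For a given sampling budget, the mean squared error (MSE) of this gradient depends on the number of completions per prompt, called the group size.

\citet{zhou2026} recognised the GRPO gradient as a U-statistic and deduced that the best group size is governed by the square root of a variance ratio. Allocations of this form are classical in two-stage sampling \citep{cochran1977}. The denominator of the ratio is the variance of a conditional expectation, whose unbiased estimation has been studied in nested simulation \citep{sun2011}. In LLM training it can be smaller than its own estimation error. \citet{gong2026} therefore select the group size pessimistically, adding a multiple of the standard deviation to the estimated loss. Their main result, Theorem~3, gives the excess MSE of this rule in the regular, weak signal and weak identification regimes.

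Their proof is the only one of which we are aware. It draws on six auxiliary lemmas and on intermediate steps in the proofs of two other theorems. This paper proves the full statement directly, using two observations.
\begin{enumerate}
\item Every group size is optimal for some value of the denominator, and the excess loss is an exact function of this \emph{implied denominator}. The one-sided optimality conditions bound its distance from the true denominator whether or not a constraint is active. Uniform integrability then replaces localisation, and a fourth moment replaces concentration of the estimated denominator.
\item In all regimes, the estimated denominator is the sum of a nonnegative prompt average, a noise average and a negligible remainder. The noise terms are independent and have bounded kurtosis. This gives the variance and the Gaussian constant without any conditional limit theory.
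\end{enumerate}
Table~\ref{tab:compare} compares the two arguments.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{gong2026}.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.21\linewidth}p{0.44\linewidth}p{0.28\linewidth}@{}}
\toprule
Step & Original proof & Present proof\\
\midrule
Variance of the denominator & Conditional decomposition and a probability bound for the conditional variance (Lemmas A.1, A.4--A.7) & Variances of two i.i.d.\ averages\\[3pt]
Weak signal constant & Conditional Berry--Esseen bound, smoothing, and convergence of the conditional variance & Lyapunov's theorem\\[3pt]
Weak identification constant & A separate estimate from the proof of Theorem 2 & A case of the same formula\\[3pt]
Regular regime & Bernstein-type bound (Lemma A.6), shrinking events, and a local expansion (Lemma A.8) & One fourth moment\\[3pt]
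Constraints on the group size & Separate good events for bounded and diverging signal-to-noise ratios & One inequality, valid at the boundary\\
\bottomrule
\end{tabular}
\end{table}

Several elementary ingredients are due to \citet{gong2026}, and we prove them again where they are needed. Their Section~A.4 contains the derivative bound \eqref{eq:sigmaprime}, the function $f_t$ and variable $D_0$ used below, and the observation that a nonnegative prompt term is negligible when its mean is small. Their jackknife analysis (Sections~A.5 and~A.6) uses the unconditional decomposition of \citet{hoeffding1948} and, under additional moment conditions, Lyapunov's theorem. We start from the same decomposition, but move the product of prompt signal and completion noise into the remainder. No additional conditions are then required.

\section{Background and Problem Setup}\label{sec:setup}
\subsection{Gradient MSE and the Optimal Group Size}
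Fix a policy $\pi_\theta$ with $\theta\in\mathbb R^d$. Let $X$ be a random prompt, $Y\sim\pi_\theta(\cdot\mid X)$ a completion and $Z$ its reward. The score $S=\nabla_\theta\log\pi_\theta(Y\mid X)$ satisfies $\E(S\mid X)=0$. Write
\[
A=Z-\E(Z\mid X),\qquad \mu=\E(SA\mid X),\qquad \zeta=SA-\mu,
\]
so that $\E\mu$ is the policy gradient, and set
\begin{gather*}
c_0=\|\E\mu\|^2,\qquad c_1=\E\|\mu-\E\mu\|^2,\qquad c_2=\E\|\zeta\|^2,\\
c_3=\E\{\E(\|S\|^2\mid X)\,\E(A^2\mid X)\}+\E\|\mu\|^2.
\end{gather*}
Consider $g$ conditionally i.i.d.\ completions of $X$, indexed by $j$, and let $\av{\cdot}$ denote an average over $j$. The leave-one-out gradient of this group is
\[
M=\av{\psi},\qquad \psi_j=S_j\Bigl(Z_j-\frac1{g-1}\sum_{l\ne j}Z_l\Bigr).
\]
With group size $G$ and a budget of $N$ completions, the algorithm averages $N/G$ independent group gradients. The resulting MSE is
\begin{equation}\label{eq:scaling}
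\frac{c_2+\ell(G)}{N},\qquad\text{where}\quad \ell(G)=c_1G+\frac{c_3}{G-1}.
\end{equation}
This is the scaling law of \citet{zhou2026} and \citet{gong2026}, which we verify in Lemma~\ref{lem:moments}. As in the theorem to be proved, $G$ is treated as a real variable. The optimal group size and the normalised excess MSE of an estimator $\widehat G$ are
\[
G^*=1+\sqrt{c_3/c_1},\qquad \mathcal R(\widehat G)=\E\{\ell(\widehat G)-\ell(G^*)\}.
\]

\subsection{Debiased Variance Estimation}
The pilot sample consists of $b\ge2$ independent prompts with $g\ge3$ completions each, and $n=bg$. A bar denotes an average over the prompts $i=1,\ldots,b$. For each group, define
\[
\alpha=\frac1{g(g-1)}\sum_{j\ne l}\psi_j^\top\psi_l,\qquad
\beta=\av{\|\psi\|^2},\qquad
\gamma=\frac{\av{\|S\|^2}}{g-1}\sum_j(Z_j-\av Z)^2.
\]
The plug-in estimator $\widehat{\bm c}$ of $\bm c=(c_0,c_1,c_2,c_3)^\top$ has entries
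\begin{gather*}
\widehat c_0=\|\bar M\|^2,\qquad
\widehat c_1=\frac1{b-1}\sum_i\|M_i-\bar M\|^2,\\
\widehat c_2=\frac1{b(g-1)}\sum_{i,j}\|\psi_{ij}-M_i\|^2,\qquad
\widehat c_3=\bar\gamma+\overline{\|M\|^2}.
\end{gather*}
Its mean is $\bm L\bm c$ for an invertible matrix $\bm L$ depending only on $b$ and $g$. The debiased estimator of \citet{gong2026} is $\widetilde{\bm c}=\bm L^{-1}\widehat{\bm c}$. The following lemma identifies the two entries that we need.

\begin{lemma}[Moment identities]\label{lem:moments}
The MSE formula \eqref{eq:scaling} holds. Moreover, with $\lambda=1+(g-1)^{-2}$ and $\Delta=\|M\|^2-\alpha/\lambda$, the debiased estimators are
\begin{equation}\label{eq:closed}
\widetilde c_1=\widehat c_1-\bar\Delta,\qquad
\widetilde c_3=\frac{\bar\alpha}{\lambda}+\frac{g-1}{g-2}\Bigl(\bar\gamma-\frac{\bar\beta}{g}\Bigr).
\end{equation}
They are unbiased, $\E(M\mid X)=\mu$, and $\E(\Delta\mid X)=\E(\|M-\mu\|^2\mid X)$.
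\end{lemma}

The distribution of the data may change with $n$, and all limits are taken as $n\to\infty$. Let $G_{\max}$ be the largest admissible group size.

\begin{assumption}[Upper bounds]\label{a:upper}
$|Z|$, $\|S\|$ and $d$ are bounded by a constant.
\end{assumption}
\begin{assumption}[Lower bounds]\label{a:lower}
$c_2\gtrsim1$, $c_3\gtrsim1$ and $\Var(\widehat c_1)\gtrsim(c_1+g^{-2})/b$.
\end{assumption}
\begin{assumption}[Growth rates]\label{a:growth}
$b,g\to\infty$, $c_1\to0$, $c_1G_{\max}^2\to\infty$ and $\log(1/c_1)=o(b)$.
\end{assumption}

These conditions follow from Assumptions~1--3 of \citet{gong2026}. That paper also bounds $b\Var(\widehat c_3)$ from below, and takes $c_1,b,g,G_{\max}$ proportional to $n^{-\kappa_1},n^{\kappa_2},n^{\kappa_3},n^{\kappa_4}$ with positive exponents and $\kappa_4>\kappa_1$. Under such a scaling, Assumption~\ref{a:growth} asks only for $\kappa_4>\kappa_1/2$.

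\section{The Pessimistic Estimator}\label{sec:pess}
\subsection{Excess MSE in the Three Regimes}
Fix $k>0$. The pessimistic estimator $\Gp$ is any measurable minimiser over $[2,G_{\max}]$ of
\[
Q_k(G)=G(\widetilde c_1)_++\frac{\widetilde c_3}{G-1}+k\sigma(G),\qquad
\sigma(G)=\sd\Bigl(G\widetilde c_1+\frac{\widetilde c_3}{G-1}\Bigr).
\]
Its risk is described by
\[
\tau_j=\sd(\widetilde c_j),\qquad t=\frac{c_1}{\tau_1},\qquad
\rho^2=\frac{\E\Var(\widetilde c_1\mid X_1,\ldots,X_b)}{\tau_1^2},\quad 0\le\rho\le1.
\]
Here $t$ is the signal-to-noise ratio of the denominator, and $\rho^2$ is the share of its variance that comes from the completions. Let $Z_0$ be standard normal.

\begin{theorem}[Excess MSE of the pessimistic estimator]\label{thm:main}
Under Assumptions~\ref{a:upper}--\ref{a:growth}, we have $t\asymp\min\{\sqrt{bc_1},\,c_1g\sqrt b\}$, and the following statements hold.
\begin{enumerate}
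\item[(a)] If $t=O(1)$, then
\[
\mathcal R(\Gp)\asymp\sqrt{c_3\tau_1}\asymp\sqrt{c_3}\Bigl(\frac{c_1+g^{-2}}{b}\Bigr)^{1/4},
\]
with constants that may depend on $k$ and on the bound for $t$.
\item[(b)] If $t\to0$, then
\begin{equation}\label{eq:weak}
\frac{\mathcal R(\Gp)}{\sqrt{c_3\tau_1}}
=\E\sqrt{k+(\widetilde c_1/\tau_1)_+}+o(1)
=\E\sqrt{k+\rho(Z_0)_+}+o(1).
\end{equation}
Moreover, $\rho\to1$ if $g^2c_1\to0$, and $\rho\to0$ if $g^2c_1\to\infty$.
\item[(c)] If $t\to\infty$, then
\[
\mathcal R(\Gp)\sim\frac{(1+k^2)\sqrt{c_3}\,\tau_1^2}{4c_1^{3/2}}
\asymp\frac{\sqrt{c_3}\,(c_1+g^{-2})}{b\,c_1^{3/2}}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains the detailed statement of Theorem~3 in \citet[Section~A.4]{gong2026}, as can be seen regime by regime.
\begin{enumerate}
\item The \textbf{regular regime}, where $bc_1\to\infty$ and $c_1g\sqrt b\to\infty$, is exactly case (c).
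\item In the \textbf{weak signal regime}, $c_1g\sqrt b\to0$, so (b) applies. The constant in \eqref{eq:weak} tends to $\E\sqrt{k+(Z_0)_+}$ if $g^2c_1\to0$, to $\sqrt k$ if $g^2c_1\to\infty$, and to $\E\sqrt{k+\rho_\infty(Z_0)_+}$ along any subsequence with $\rho\to\rho_\infty$.
\item The \textbf{weak identification regime}, where $bc_1=O(1)$ and $c_1g\sqrt b\to\infty$, falls under (a), as does the transition $c_1g\sqrt b\asymp1$. In the interior of this regime, $bc_1\to0$. Then $t\to0$ and $g^2c_1=(c_1g\sqrt b)^2/(bc_1)\to\infty$, so (b) gives $\mathcal R(\Gp)\sim\sqrt{kc_3\tau_1}$.
\end{enumerate}

\subsection{From the Selected Group Size to Its Implied Denominator}
The group size $\Gp$ would be optimal if $c_1$ were equal to $c_3/(\Gp-1)^2$. We measure this implied denominator in units of $\tau_1$ and define
\[
D=\frac{c_3}{\tau_1(\Gp-1)^2},\qquad
W=\frac{\widetilde c_1-c_1}{\tau_1},\qquad
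D_0=k+(t+W)_+.
\]
Thus $\E W=0$, $\E W^2=1$, and $\tau_1D_0=(\widetilde c_1)_++k\tau_1$ is the pessimistically adjusted estimate of $c_1$. Since $\ell(G)-\ell(G^*)=c_1(G-1)+c_3/(G-1)-2\sqrt{c_1c_3}$, we have the exact identity
\begin{equation}\label{eq:exact}
\mathcal R(\Gp)=\sqrt{c_3\tau_1}\;\E f_t(D),\qquad
f_t(y)=\sqrt y+\frac t{\sqrt y}-2\sqrt t=\frac{(y-t)^2}{\sqrt y\,(\sqrt y+\sqrt t)^2}.
\end{equation}
Two lemmas suffice to evaluate this expectation. The first concerns the pilot estimate and the second concerns the minimisation.

\begin{lemma}[The estimated denominator]\label{lem:pilot}
Under Assumptions~\ref{a:upper}--\ref{a:growth}:
\begin{enumerate}
\item[(a)] $\tau_1^2\asymp(c_1+g^{-2})/b$. Also $\rho\to1$ if $g^2c_1\to0$, and $\rho\to0$ if $g^2c_1\to\infty$.
\item[(b)] If $t\to0$, then $\widetilde c_1/\tau_1=\rho\,\xi_n+o_p(1)$, where $\xi_n\to Z_0$ in distribution.
\item[(c)] If $t\to\infty$, then $\E W^4=O(1)$.
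\end{enumerate}
\end{lemma}

\begin{lemma}[The implied denominator]\label{lem:implied}
Under Assumptions~\ref{a:upper}--\ref{a:growth}, for all large $n$ and on every pilot sample,
\begin{equation}\label{eq:floor}
D\gtrsim1,\qquad t/D\lesssim1+|D-t|.
\end{equation}
Moreover, $\|D-t\|_{L^p}\lesssim1+\|W\|_{L^p}$ for $p=2,4$, and $D=D_0+o_p(1)$.
\end{lemma}

Lemma~\ref{lem:implied} makes no distinction between the regimes. They arise from the shape of $f_t$: for small $t$ it behaves like $\sqrt y$, and for large $t$ it behaves like $(y-t)^2/(4t^{3/2})$ near its minimum. Substituting $y=D_0$ gives the constants in Theorem~\ref{thm:main}. All proofs are in Appendix~\ref{app:proofs}.

\section{Discussion}\label{sec:discussion}
The proof shows why a few moments determine the risk of the pessimistic rule. The penalty keeps $D$ away from zero, so the normalised loss grows at most like the power $5/2$ of $|D-t|$. We close with two comments on scope.
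\begin{enumerate}
\item Theorem~\ref{thm:main} uses the population standard deviation $\sigma(G)$, as the original theorem does. \citet{gong2026} prove separate results for two plug-in rules and for a jackknife rule on the integer grid, which we do not treat. The debiased plug-in rule has no penalty to keep its denominator away from zero, so \eqref{eq:floor} is not available for it.
\item Bounded dimension is used in the lower bound for the completion noise, through the inequality $\tr(\Sigma^2)\ge(\tr\Sigma)^2/d$. An extension to growing dimension would need to track the spectrum of $\Cov(\zeta\mid X)$.
\end{enumerate}

\appendix
\numberwithin{equation}{section}
\section{Proofs of the main results}\label{app:proofs}
Implicit constants do not depend on $n$, which is taken to be large. We write $O_L(a)$ for a random quantity whose $L^p$ norm is $O(a)$ for every fixed $p<\infty$. By H\"older's inequality, $O_L(a)O_L(a')=O_L(aa')$. We use three standard facts about i.i.d.\ centred variables $\omega_1,\ldots,\omega_r$, whose law may depend on $r$.
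\begin{enumerate}
\item[(F1)] If $|\omega_1|\le C$, then $\Pr(|r^{-1}\sum_j\omega_j|\ge x)\le2\exp\{-rx^2/(2C^2)\}$ for $x>0$ \citep[Theorem~2]{hoeffding1963}. Integrating the tail shows that the average is $O_L(r^{-1/2})$. This conclusion extends to vectors of bounded dimension, and to variables that are i.i.d.\ and centred given $X$.
\item[(F2)] If $\E\omega_1^4\lesssim(\E\omega_1^2)^2$ and $\E\omega_1^2>0$, then the standardised average converges in distribution to $Z_0$ as $r\to\infty$. This is a case of Lyapunov's theorem \citep[Theorem~27.3]{billingsley1995}.
\item[(F3)] For vectors in $\mathbb R^d$ with covariance $\Sigma$, expanding the square gives
\[
\E\Bigl(\sum_{j\ne l}\omega_j^\top\omega_l\Bigr)^2=2r(r-1)\tr(\Sigma^2),
\qquad\text{where}\quad \frac{(\tr\Sigma)^2}{d}\le\tr(\Sigma^2)\le(\tr\Sigma)^2.
\]
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
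Replacing each $Z_j$ by $A_j$ changes neither $\psi_j$ nor $\gamma$. Given $X$, a product has mean zero whenever some completion enters it only through a single factor $S_j$ or $A_j$. In particular, $\E(M\mid X)=\mu$. In $\psi_1^\top\psi_2$, only $S_1^\top S_2A_1A_2$ survives, and its coefficient is $\lambda$. In $\beta$ and $\gamma$, only the terms $\|S_j\|^2A_l^2$ survive. With $m=\E\|\mu\|^2=c_0+c_1$, these have mean $c_2+m$ for $j=l$ and $c_3-m$ for $j\ne l$. Hence
\begin{equation}\label{eq:three}
\begin{gathered}
\E(\alpha\mid X)=\lambda\|\mu\|^2,\qquad
\E\beta=c_2+m+\frac{c_3-m}{g-1},\\
\E\gamma=\frac{c_2+m+(g-1)(c_3-m)}{g}.
\end{gathered}
\end{equation}
The first identity gives the formula for $\E(\Delta\mid X)$. Since $\|M\|^2=\{\beta+(g-1)\alpha\}/g$, we also obtain
\[
\E\widehat c_1=\E\|M-\E\mu\|^2=\E\|M\|^2-c_0=c_1+\frac{c_2}{g}+\frac{c_3}{g(g-1)}.
\]
Taking $g=G$ and dividing by $N/G$ proves \eqref{eq:scaling}.

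Next, $\widehat c_0=\overline{\|M\|^2}-(1-1/b)\widehat c_1$ and $\widehat c_2=\bar\beta-\bar\alpha$. Thus $\widehat{\bm c}$ is an invertible linear image of $(\widehat c_1,\bar\alpha,\bar\beta,\bar\gamma)$, and $\widetilde{\bm c}$ is found by solving the moment equations of these four statistics. The equations give
\[
m=\frac{\E\alpha}{\lambda},\qquad c_1=\E\widehat c_1-\E\Delta,\qquad
c_3=m+\frac{g-1}{g-2}\,\E\Bigl(\gamma-\frac\beta g\Bigr),
\]
and then determine $c_0=m-c_1$ and, through $\E\beta$, also $c_2$. So $\bm L$ is invertible, \eqref{eq:closed} holds, and the estimators are unbiased.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot}}
\begin{proof}
Put $s^2=(c_1+g^{-2})/b$. For each group, define
\[
\delta=\mu-\E\mu,\qquad \varepsilon=M-\mu,\qquad e=\delta+\varepsilon,\qquad
U=\|\delta\|^2,\qquad V=\|\varepsilon\|^2-\Delta.
\]
The prompt term $U$ is a bounded nonnegative function of $X$ with mean $c_1$, so $\Var(U)\lesssim c_1$. The noise term satisfies $\E(V\mid X)=0$ by Lemma~\ref{lem:moments}, so it is uncorrelated with $U$.

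\smallskip
\noindent\textbf{(i) Size of the noise term.}
The definitions of $\alpha$ and $\Delta$ give
\begin{equation}\label{eq:Delta}
\Delta=\frac1{g(g-1)}\sum_j\|\psi_j-M\|^2+\frac{\alpha}{(g-1)^2+1}.
\end{equation}
Thus $|\Delta|\lesssim1/g$ and $\E(\|\varepsilon\|^2\mid X)\lesssim1/g$. By (F1), the averages $\av S$, $\av A$ and $\av\zeta$ are $O_L(g^{-1/2})$. Since $\psi_j=\frac g{g-1}(\mu+\zeta_j-S_j\av A)$, it follows that
\[
\varepsilon=\av\zeta+O_L(g^{-1}),\qquad \psi_j-M=\zeta_j+O_L(g^{-1/2}),
\]
uniformly in $j$. Hence $V=O_L(1/g)$, and substitution in \eqref{eq:Delta} gives
\[
V=\|\av\zeta\|^2-\frac1{g^2}\sum_j\|\zeta_j\|^2+O_L(g^{-3/2})
=\frac1{g^2}\sum_{j\ne l}\zeta_j^\top\zeta_l+O_L(g^{-3/2}).
\]
Apply (F3) given $X$, and then Jensen's inequality with $\E\tr\Cov(\zeta\mid X)=c_2$. The leading term has second moment at least $2(g-1)c_2^2/(dg^3)\gtrsim g^{-2}$. Therefore
\begin{equation}\label{eq:V}
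\|V\|_{L^2}\asymp\|V\|_{L^4}\asymp1/g.
\end{equation}

\smallskip
\noindent\textbf{(ii) Reduction to two averages.}
Since $\widehat c_1$ is the sample variance of the $e_i$, we have
\begin{equation}\label{eq:T}
\widehat c_1=\overline{\|e\|^2}-T,\qquad
T=\frac1{b(b-1)}\sum_{i\ne i'}e_i^\top e_{i'}=\frac{b\|\bar e\|^2-\overline{\|e\|^2}}{b-1}.
\end{equation}
Subtracting $\bar\Delta$ yields
\begin{equation}\label{eq:two}
\widetilde c_1=\bar U+\bar V+R,\qquad R=2\,\overline{\delta^\top\varepsilon}-T.
\end{equation}
The variable $\delta^\top\varepsilon$ is centred, and its second moment is at most $\E\{U\,\E(\|\varepsilon\|^2\mid X)\}\lesssim c_1/g$. Also $\E\|e\|^2\lesssim c_1+1/g$. Using (F3) for $T$, we find
\begin{equation}\label{eq:R}
\E R^2\lesssim\frac{c_1}{bg}+\frac{(c_1+1/g)^2}{b^2}\lesssim s^2\Bigl(\frac1g+\frac1b\Bigr)=o(s^2).
\end{equation}

\smallskip
\noindent\textbf{(iii) Proof of (a).}
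We have $\Var(\bar U)\lesssim c_1/b$ and $\Var(\bar V)\asymp1/(bg^2)$. By \eqref{eq:two} and \eqref{eq:R},
\[
\tau_1^2=\Var(\bar U)+\Var(\bar V)+o(s^2)\lesssim s^2.
\]
Conversely, $\Var(\bar\Delta)\lesssim1/(bg^2)\lesssim\Var(\bar V)\le\tau_1^2+o(s^2)$. Assumption~\ref{a:lower} therefore gives
\[
s^2\lesssim\Var(\widehat c_1)\le2\tau_1^2+2\Var(\bar\Delta)\lesssim\tau_1^2+o(s^2),
\]
so $\tau_1\asymp s$. Subtracting the conditional mean given the prompts from \eqref{eq:two} removes $\bar U$, leaves $\bar V$ unchanged, and does not increase the $L^2$ norm of $R$. Hence
\begin{equation}\label{eq:rho}
\rho=\sd(\bar V)/\tau_1+o(1).
\end{equation}
If $g^2c_1\to0$, then $\Var(\bar U)=o(s^2)$ and $\rho\to1$. If $g^2c_1\to\infty$, then $\Var(\bar V)=o(s^2)$ and $\rho\to0$.

\smallskip
\noindent\textbf{(iv) Proof of (b).}
By \eqref{eq:V} and (F2), $\xi_n=\bar V/\sd(\bar V)$ converges in distribution to $Z_0$. The variable $\bar U/\tau_1$ is nonnegative with mean $t\to0$, so it is $o_p(1)$. The claim follows from \eqref{eq:two}--\eqref{eq:rho}.

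\smallskip
\noindent\textbf{(v) Proof of (c).}
Write $\widetilde c_1-c_1=\bar h-T$, where $h=U-c_1+V+2\delta^\top\varepsilon$ is bounded and centred with $\E h^2\lesssim bs^2$. By \eqref{eq:T} and (F1), $T=O_L(1/b)$. Expanding the fourth power of $\bar h$ gives
\[
\E(\widetilde c_1-c_1)^4\lesssim\frac{(\E h^2)^2}{b^2}+\frac{\E h^4}{b^3}+\E T^4
\lesssim s^4+\frac{s^2}{b^2}+\frac1{b^4}.
\]
Since $1/b\le s^2/c_1\asymp s/t$, the right-hand side is $O(\tau_1^4)$ when $t\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:implied}}
\begin{proof}
Let $\eta=(|\widetilde c_3-c_3|+3k\tau_3)/c_3$. By Lemma~\ref{lem:moments}, $\widetilde c_3$ is an average of $b$ bounded i.i.d.\ variables with mean $c_3\asymp1$. By Lemma~\ref{lem:pilot}(a), $t\lesssim\sqrt{bc_1}$. Thus (F1) gives, for some $c>0$,
\begin{equation}\label{eq:eta}
\eta\lesssim1,\qquad \eta=O_L(b^{-1/2}),\qquad \eta t=O_L(\sqrt{c_1}),\qquad \Pr(\eta>1/2)\le2e^{-cb}.
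\end{equation}

\smallskip
\noindent\textbf{(i) One-sided optimality conditions.}
Put $z_j=\widetilde c_j-c_j$ and $z(G)=Gz_1+z_3/(G-1)$, so that $\sigma=\|z\|_{L^2}$. As $\tau_1>0$, the function $\sigma$ vanishes for at most one $G\ge2$. Elsewhere, $\sigma'=\E(zz')/\sigma$ and $Gz'=z-(2G-1)z_3/(G-1)^2$. The Cauchy--Schwarz and triangle inequalities give $|G\sigma'-\sigma|\le2G\tau_3/(G-1)^2$ and $|\sigma-G\tau_1|\le\tau_3/(G-1)$, respectively. Hence
\begin{equation}\label{eq:sigmaprime}
|\sigma'(G)-\tau_1|\le\frac{3\tau_3}{(G-1)^2},
\qquad\text{and so}\qquad
\Bigl|Q_k'(G)-\tau_1D_0+\frac{c_3}{(G-1)^2}\Bigr|\le\frac{\eta c_3}{(G-1)^2}.
\end{equation}
If $D_0>(1+\eta)D$, the continuous function $Q_k$ is therefore strictly increasing near $\Gp$, which forces $\Gp=2$. Similarly, $D_0<(1-\eta)D$ forces $\Gp=G_{\max}$. In other words,
\begin{equation}\label{eq:foc}
D_0-D\le\eta D\quad\text{if }\Gp>2,\qquad
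D-D_0\le\eta D\quad\text{if }\Gp<G_{\max}.
\end{equation}
In particular, either $\Gp=2$ and $D=c_3/\tau_1$, or $D\ge k/(1+\eta)$. In both cases $D\gtrsim1$. Together with $t/D\le1+|D-t|/D$, this proves \eqref{eq:floor}.

\smallskip
\noindent\textbf{(ii) Moment bound.}
By Assumption~\ref{a:growth}, $2<G^*<G_{\max}$. If $D\le t$, then $\Gp\ge G^*>2$ and the first inequality in \eqref{eq:foc} applies. If $D\ge t$, then $\Gp\le G^*<G_{\max}$ and the second applies. Thus, on every sample,
\begin{equation}\label{eq:key}
|D-t|\le|D_0-t|+\eta D\le k+|W|+\eta t+\eta|D-t|.
\end{equation}
When $\eta\le1/2$, the last term can be absorbed on the left. Otherwise we use that $D$ and $t$ both lie in $(0,c_3/\tau_1]$. This gives
\[
|D-t|\le2(k+|W|+\eta t)+\frac{c_3}{\tau_1}\mathbf 1\{\eta>1/2\}.
\]
By \eqref{eq:eta}, the last term has $L^p$ norm $O(\sqrt{b/c_1}\,e^{-cb/p})$, which tends to zero because $\log(1/c_1)=o(b)$. The $L^p$ norm of $\eta t$ also tends to zero, and the moment bound follows.

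\smallskip
\noindent\textbf{(iii) Approximation by $D_0$.}
Taking $p=2$ and using \eqref{eq:floor}, we see that $D-t$ and $t/D$ are $O_p(1)$. However, $\Gp=2$ means $D-t=(c_3-c_1)/\tau_1\to\infty$, and $\Gp=G_{\max}$ means $t/D=c_1(G_{\max}-1)^2/c_3\to\infty$. Both events therefore have vanishing probability. Outside them, \eqref{eq:foc} and \eqref{eq:eta} give $|D-D_0|\le\eta t+\eta|D-t|=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Lemma~\ref{lem:pilot}(a) gives the order of $t$, the limits of $\rho$, and the final comparisons in parts (a) and (c). By \eqref{eq:exact}, it remains to evaluate $\E f_t(D)$.

\smallskip
\noindent\textbf{(a) Bounded $t$.}
By Lemma~\ref{lem:implied}, $D-D_0$ is $o_p(1)$ and bounded in $L^2$, so $\E|D-D_0|\to0$. Both $D$ and $D_0$ are bounded away from zero, and $f_t'(y)=(y-t)/(2y^{3/2})$ is bounded on that range. Hence
\begin{equation}\label{eq:bounded}
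\E f_t(D)=\E f_t(D_0)+o(1).
\end{equation}
The upper bound follows from $f_t(D_0)\le\sqrt{D_0}+t/\sqrt k$. For the lower bound, $D_0-t\ge k+W$, so the Cauchy--Schwarz inequality and $\E D_0^2=O(1)$ give
\[
k^2\le\{\E(D_0-t)\}^2\le\E f_t(D_0)\cdot\E\bigl\{\sqrt{D_0}\,(\sqrt{D_0}+\sqrt t)^2\bigr\}\lesssim\E f_t(D_0).
\]

\smallskip
\noindent\textbf{(b) Vanishing $t$.}
Since $|f_t(D_0)-\sqrt{D_0}|\le t/\sqrt k+2\sqrt t\to0$, the first equality in \eqref{eq:weak} follows from \eqref{eq:bounded}. For the second, it suffices to consider subsequences on which $\rho\to\rho_\infty\in[0,1]$. By Lemma~\ref{lem:pilot}(b), $\sqrt{D_0}$ then converges in distribution to $\sqrt{k+\rho_\infty(Z_0)_+}$. It is bounded in $L^2$, so its mean converges too. By dominated convergence, $\E\sqrt{k+\rho(Z_0)_+}$ has the same limit.

\smallskip
\noindent\textbf{(c) Diverging $t$.}
Now $t+W>0$ with probability tending to one. Lemma~\ref{lem:implied} gives $D-t=k+W+o_p(1)$, and in particular $D/t\to1$ in probability. Therefore
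\[
t^{3/2}f_t(D)=\frac{(D-t)^2\sqrt{t/D}}{(1+\sqrt{D/t})^2}=\frac{(k+W)^2}{4}+o_p(1).
\]
By \eqref{eq:floor}, the left-hand side is at most a constant times $(1+|D-t|)^{5/2}$. Both $W$ and $D-t$ are bounded in $L^4$, by Lemmas~\ref{lem:pilot}(c) and~\ref{lem:implied}. So $t^{3/2}f_t(D)$ and $(k+W)^2$ are uniformly integrable, and
\[
t^{3/2}\,\E f_t(D)\longrightarrow\frac{1+k^2}{4}.
\]
Since $\sqrt{c_3\tau_1}\,t^{-3/2}=\sqrt{c_3}\,\tau_1^2/c_1^{3/2}$, part (c) follows from \eqref{eq:exact}.
\end{proof}

\end{document}
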